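# On the Minimum Hitting Set of Bundles Problem with Small Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the MINIMUM HITTING SET OF BUNDLES problem (MHSB) consists of elements with nonnegative costs and of sets $S_1,\dots,S_m$. Each set is a list of *bundles*, and a bundle is a subset of the elements. One seeks a cheapest subset of the elements containing a bundle of every set. Suppose that each element appears in at most $M$ sets and that the number of bundles per set is unrestricted. The known approximation ratio is then $M$, but it drops to about $\ln M$ if the bundles are singletons. We ask what happens in between, when bundles have at most $B$ elements.

For fixed $M,B\ge2$ we show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant ratio below $(1-\frac1B)M$ can be achieved in polynomial time. We give a deterministic polynomial algorithm whose ratio exceeds this bound by less than $5/4$, and by only $O(\ln^2M/M)$ as $M$ grows. A randomized algorithm exceeds it by at most $M\mathrm e^{-\sqrt M/16}$ in expectation. The exponents of both running times depend on $M$ and $B$. The standard linear relaxation cannot certify these ratios for fixed $B$ and large $M$, since its integrality gap is $(1-\frac1B)M+(1+o(1))\frac{\ln M}{B}$.

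## 1 Introduction

The MHSB problem was introduced by Angel, Bampis and Gourvès [1]. Its input is a ground set $\mathcal E=\{e_1,\dots,e_n\}$, a cost $c_i\ge0$ for each $e_i$, and sets $S_1,\dots,S_m$. The set $S_j$ consists of bundles $b_j^1,\dots,b_j^{g(j)}\subseteq\mathcal E$. A subset $T\subseteq\mathcal E$ *hits* $S_j$ if it contains one of these bundles, and its cost is $C(T)=\sum_{e_i\in T}c_i$. The task is to hit all the sets at minimum cost.

Two parameters are studied in [1]: the largest number $N$ of bundles in a set, and the largest number $M$ of sets in which an element appears. The main result is the ratio $N(1-(1-\frac1N)^M)$, which tends to $M$ as $N$ grows, together with a matching integrality gap. The instance realizing that gap has bundles of size $N^{M-1}$. At the other extreme, bundles of size one give MINIMUM HITTING SET. There the ratio $H_M=1+\frac12+\dots+\frac1M$ is achievable [5], and $\ln M-O(\ln\ln M)$ is NP-hard [16].

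This suggests a third parameter, the size of a bundle. We write MHSB$(M,B)$ for the instances in which each element appears in at most $M$ sets and each bundle has at most $B$ elements. No bound is placed on $N$. *What is the best approximation ratio for* MHSB$(M,B)$?

### 1.1 Applications and earlier work

The motivating application in [1] is MULTIPLE-QUERY OPTIMIZATION [15], where sets are queries, bundles are plans and elements are tasks. Our question concerns queries with many alternative plans, each made of at most $B$ tasks. A different restriction on bundles, namely that they be intervals, was studied by Gottschau and Leichter [6].

The case $B=2$ contains MINIMUM RAINBOW SUBGRAPH (see Section 4). For unit costs and graphs of maximum degree $\Delta$, Koch, Matos Camacho and Schiermeyer [9] proved the ratio $\frac\Delta2+\frac{\ln\Delta+1}2$ for a greedy algorithm. Katrenič and Schiermeyer [8] obtained $\frac12+(\frac12+\epsilon)\Delta$. This case also contains MIN-REP with constraint degree $M$, for which Manurangsi [13] proved hardness within $\Omega(M/\log M)$. We know of no earlier tight bound for MHSB$(M,B)$ with $B\ge2$.

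### 1.2 Contribution

Throughout the paper $M,B\ge2$, and we put
$$\theta=1-\frac1B,\qquad K=\theta M .$$
Let $\rho(M,B)$ be the infimum of the expected ratios of randomized polynomial algorithms for MHSB$(M,B)$, with $M$ and $B$ regarded as constants. We prove
$$K\ \le\ \rho(M,B)\ \le\ K+\min\Big\{\frac{1+2\ln^2K}{K},\ M\mathrm e^{-\sqrt M/16}\Big\},$$
where the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The first term of the minimum is always below $5/4$, and it is attained deterministically up to any $\epsilon>0$. The second term is smaller only for very large $M$. The threshold is thus determined up to an *additive* error that vanishes as $M$ grows, uniformly in $B$.

The ratio of [1] is at least $M-\binom M2/N$. Ours is therefore better whenever $N\ge MB$ and $M\ge3B$, for example.

The value $K$ has a simple meaning. An algorithm can arrange for nearly every set to obtain one element of its bundle for free, and in the worst case it cannot do more. The difficulty lies in paying for these shared elements. Buying them as a hitting set adds $H_M/B$ to the ratio, and we show that essentially this loss is present in the linear program of [1]. We avoid it by letting a small fraction of the sets pay for the shared elements, while these sets still obtain free elements from one another.

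### 1.3 Organization of the paper

Section 2 presents the lower bound, and Section 3 the algorithms. After a look at greedy rules, Subsection 3.2 rounds first the linear program of [1] and then a program on configurations. Subsection 3.3 removes the randomness from the second algorithm, and Subsection 3.4 reduces its error by iteration. The integrality gap is analysed in Subsection 3.5. Section 4 treats rainbow subgraphs, and Section 5 lists open questions. The proofs of Theorem 1 and Proposition 1 are in the appendix.

## 2 Inapproximability

An instance of $k$-CSP consists of variables over an alphabet of size $R$ and of constraints. Each constraint involves $k$ distinct variables and lists the $k$-tuples that satisfy it. The *value* of the instance is the largest fraction of constraints satisfied by one assignment. We use the following result.

**Theorem A** (Minzer and Zheng [14]). *For every $k\ge2$, every $\delta>0$ and every sufficiently large $R$, it is NP-hard to distinguish $k$-CSP instances of value at least $1-\delta$ from those of value at most $R^{-(k-1-\delta)}$.*

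We take $k=B$, regard the pairs (variable, letter) as elements, and regard the satisfying tuples as bundles. To bring the number of occurrences down to $M$, the variables are split at random into clones. Random degree reduction followed by a union bound is due to Laekhanukit [10], and was developed in [13, 11, 12]. Here the union bound runs over solutions that may give any number of letters to a clone. It shows that almost $B-1$ elements per set are needed.

**Theorem 1.** *Let $M,B\ge2$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm has expected ratio $K-\epsilon$ for* MHSB$(M,B)$, *even with unit costs.*

## 3 Approximation algorithms

Sets with an empty bundle can be discarded, so we assume that there are none. For $T\subseteq\mathcal E$ let
$$d_j(T)=\min_l C(b_j^l\setminus T).$$
This quantity does not increase when $T$ grows. To *complete* $T$ is to add, for every $j$, a bundle attaining $d_j(T)$. The result is a solution of cost at most $C(T)+\sum_jd_j(T)$.

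For the analysis we fix an optimal solution $\mathcal E^*$, of cost $OPT$, and a bundle $b_j^*\subseteq\mathcal E^*$ of each $S_j$. We write $C_j^*=C(b_j^*)$. For $W\subseteq\{1,\dots,m\}$, let $\deg_W(e_i)$ be the number of $j\in W$ with $e_i\in b_j^*$. Then
$$\sum_{j\in W}C_j^*=\sum_{e_i\in\mathcal E^*}c_i\deg_W(e_i)\le M\cdot OPT. \tag{1}$$

### 3.1 Greedy algorithms

Two greedy rules are considered in [1]. GREEDY 1 completes the empty set. GREEDY 2 repeatedly adds the bundle with the least additional cost per newly hit set. Neither benefits from small bundles.

**Proposition 1.** *Neither* GREEDY 1 *nor* GREEDY 2 *has a ratio below $M$ on* MHSB$(M,2)$.

### 3.2 LP-based algorithms

The relaxation of [1], which we call LP, is the following. Its optimal value is denoted by $OPT_f$.

$$\begin{aligned}
\text{minimize}\quad&\sum_i c_ix_i\\
\text{subject to}\quad&\sum_l x_{j,l}\ge1&&\text{for all } j,\\
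&\sum_{l:\,e_i\in b_j^l}x_{j,l}\le x_i&&\text{for all } i,j,\\
&x\ge0.
\end{aligned}$$

Our first algorithm, P-ROUNDING, chooses one element for each set and completes the result. This is a facility location problem with a logarithmic loss on the opening costs only, as in Young [17]. We round it with exponential clocks, as in Buchbinder, Naor and Schwartz [4].

Pad every bundle to size exactly $B$ with new elements of cost zero, each used once. This changes neither $OPT$ nor $OPT_f$. Solve LP, scale the $x_{j,l}$ down so that $\sum_lx_{j,l}=1$, and put
$$a_{j,i}=\frac1B\sum_{l:\,e_i\in b_j^l}x_{j,l}.$$
Give each element $e_i$ its own interval $I_i$ of length $x_i/B$. Let $R_j$ be the union over $i$ of the initial segments of $I_i$ of length $a_{j,i}$. The total length of $R_j$ is $1$. Points arrive in the intervals as a Poisson process, at rate one per unit of length and time. Each $S_j$ picks the element whose interval receives the first point of $R_j$. The algorithm completes the set $T$ of picked elements.

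To run this in polynomial time, cut the intervals at the points $a_{j,i}$ and draw one exponential variable per piece.

**Theorem 2.** *The expected cost of* P-ROUNDING *is at most $(K+H_M/B)\,OPT_f$. Its running time is polynomial even if $M$ and $B$ are not fixed.*

*Proof.* The set $S_j$ picks $e_i$ with probability $a_{j,i}$. Hence
$$\mathbf E\sum_jd_j(T)\le\frac1B\sum_{j,l}x_{j,l}\sum_{e_i\in b_j^l}\big(C(b_j^l)-c_i\big)=\theta\sum_{j,l}x_{j,l}C(b_j^l)\le K\cdot OPT_f .$$

At most $M$ regions $R_j$ have $a_{j,i}>0$. A point arriving in $I_i$ at time $\tau$ is used only if one of these regions is still empty. The events "$R_j$ has received a point before $\tau$" are increasing functions of independent indicators, one per piece. By Harris's inequality they all hold with probability at least $(1-\mathrm e^{-\tau})^M$. Therefore
$$\mathbf{Pr}[e_i\in T]\le\frac{x_i}B\int_0^\infty\big(1-(1-\mathrm e^{-\tau})^M\big)\,d\tau=\frac{H_M}{B}x_i .$$
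Multiplying by $c_i$ and summing gives $\mathbf E[C(T)]\le\frac{H_M}{B}OPT_f$. □

To remove the logarithm we buy elements in groups. Fix an integer $h\ge2$ and let $t=h(BM)^h$. A *configuration* is a pair $G=(J_G,T_G)$, where $J_G$ is a possibly empty set of at most $t$ indices, and $T_G$ is a set of at most $Bt$ elements that hits $S_j$ for all $j\in J_G$. For fixed $M,B,h$ there are polynomially many configurations.

Given $W,A\subseteq\{1,\dots,m\}$ and $\kappa,\beta\ge0$, we define a program CLP$(W,A,\kappa,\beta)$. It has a variable $y_G\ge0$ for every configuration with $J_G\subseteq W$, and a variable $z_{j,G}$ for every such $G$ and every $j\in A\setminus J_G$.

$$\begin{aligned}
\text{minimize}\quad&\sum_Gy_G\,C(T_G)+\beta\sum_{j,G}z_{j,G}\,d_j(T_G)\\
\text{subject to}\quad&\sum_{G:\,j\in J_G}y_G=1&&\text{for } j\in W,&&(2)\\
&\sum_{G:\,j\notin J_G}z_{j,G}=\kappa&&\text{for } j\in A,&&(3)\\
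&0\le z_{j,G}\le y_G,&&&&(4)\\
&\sum_Gy_G\le m+(\kappa+1)n.&&&&(5)
\end{aligned}$$

One should think of $y_G$ as the rate at which $G$ is bought. By (2), a set indexed by $W$ is hit outright at rate $1$. By (3), a set indexed by $A$ is offered elements bought for others at rate $\kappa$. Constraint (5) is needed only in Subsection 3.4.

The analysis rests on two lemmas, whose proofs follow that of the theorem. The first cuts the optimal solution into pieces of bounded size, and the second turns these pieces into a solution of CLP.

**Lemma 1.** *Every $W\subseteq\{1,\dots,m\}$ has a random partition into parts of size at most $t$ with the following property. If $\deg_W(e_i)\ge2$, then the expected number of parts $J$ with $e_i\in\bigcup_{j\in J}b_j^*$ is at most $\theta\deg_W(e_i)+M/h$.*

**Lemma 2.** CLP$(W,A,\kappa,\beta)$ *is feasible, and its optimal value is at most*
$$\sum_{e_i\in\mathcal E^*}c_i\Big(\max\{\theta\deg_W(e_i),\,\kappa+1\}+\frac Mh\Big)+\beta\kappa\theta\sum_{j\in A}C_j^* .$$

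We can now describe the algorithm C-ROUNDING. If $K=1$, that is if $M=B=2$, it runs GREEDY 1. Otherwise let
$$p=\frac{2\ln K}K,\qquad\kappa=K-1,\qquad\beta=\frac{\mathrm e^{-p}-\mathrm e^{-pK}}{p\kappa}.$$

```
Solve CLP(W, A, κ, β) with W = A = {1,...,m}
Open each configuration G independently with probability 1 - exp(-p y_G)
Complete the union of the sets T_G over the open configurations
```

**Theorem 3.** *For fixed $M,B,h\ge2$,* C-ROUNDING *runs in polynomial time and its expected ratio is at most*
$$K+\frac{1+2\ln^2K}{K}+\frac Mh .$$

*Proof.* If $K=1$, the cost is at most $\sum_jC_j^*\le2\,OPT$ by (1). Suppose that $K>1$. Let $\pi_j$ be the least value of $d_j(T_G)$ over the open configurations, or $d_j(\emptyset)$ if none is open. The cost of the output is at most
$$Z=\sum_{G\text{ open}}C(T_G)+\sum_j\pi_j . \tag{6}$$
The first sum has expectation at most $p\sum_Gy_GC(T_G)$.

To bound the second sum, attach to each $G$ an independent Poisson process of rate $y_G$ on $[0,p]$, and open $G$ if its process has a point. Fix $j$. Call a point *red* if it belongs to some $G$ with $j\in J_G$. Colour each point of any other $G$ *blue*, independently with probability $z_{j,G}/y_G$. By (2) and (3), the red and blue points form independent Poisson processes of rates $1$ and $\kappa$. There are three cases.

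- There is a red point. Then $\pi_j=0$.
- There is a blue point but no red point. This has probability $\mathrm e^{-p}-\mathrm e^{-pK}=p\beta\kappa$. Conditionally on it, the first blue point belongs to $G$ with probability $z_{j,G}/\kappa$, and then $\pi_j\le d_j(T_G)$.
- There is neither. This has probability $\mathrm e^{-pK}$, and $\pi_j\le d_j(\emptyset)\le C_j^*$.

Thus $\mathbf E[\pi_j]\le p\beta\sum_Gz_{j,G}d_j(T_G)+\mathrm e^{-pK}C_j^*$. Writing $V$ for the optimal value of CLP, we get
$$\mathbf E[Z]\le pV+\mathrm e^{-pK}\sum_jC_j^*.$$
Since $\theta\deg_W(e_i)\le K=\kappa+1$, Lemma 2 and (1) give
$$\begin{aligned}
\mathbf E[Z]&\le p\Big(K+\frac Mh\Big)OPT+\Big(\theta\mathrm e^{-p}+\frac{\mathrm e^{-pK}}B\Big)\sum_jC_j^*\\
&\le\Big(K(p+\mathrm e^{-p})+\frac MB\mathrm e^{-pK}+\frac{pM}h\Big)OPT .
\end{aligned}$$
It remains to use $p+\mathrm e^{-p}\le1+p^2/2$, $M/B\le K$, $\mathrm e^{-pK}=K^{-2}$ and $p<1$. □

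The bound on the opening cost, about $2\ln K\cdot OPT$, is still logarithmic. It is cancelled to first order by the saving on the sets that see a red point.

#### Proof of Lemma 1

*Proof.* An *incidence* is a pair $(j,i)$ with $j\in W$ and $e_i\in b_j^*$. For each element with $\deg_W(e_i)\ge2$, mark two of its incidences. The marked incidences form a bipartite graph of maximum degree at most $B$, because $B\ge2$. By König's theorem this graph has a proper edge colouring with $B$ colours. Extend the colouring to all incidences so that those of any one index $j$ have distinct colours. Every element of degree at least two now sees at least two colours.

Choose a colour $\gamma$ uniformly at random, and build a digraph on $W$ as follows. For every incidence $(j,i)$ of colour $\gamma$ with $\deg_W(e_i)\ge2$, choose an incidence $(j',i)$ of another colour and draw an arc from $j$ to $j'$ with label $i$. This arc means that $j$ borrows $e_i$ from $j'$. Out-degrees are at most one and in-degrees are less than $BM$. So every connected component is an in-tree, or a directed cycle with in-trees attached.

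We now delete arcs by the shifting argument familiar from restricted Steiner trees [3]. First delete a uniformly random arc from each cycle of length greater than $h$. Each component then has a *core*, which is a sink or a cycle of length at most $h$. The *depth* of a node is its distance to the core. Choose $r\in\{1,\dots,h\}$ uniformly, and delete the outgoing arc of every node whose depth is positive and congruent to $r$ modulo $h$.

The parts are the components that remain. Each has at most $h$ levels, the first of which has at most $h$ nodes. Its size is therefore at most $h\sum_{k<h}(BM)^k\le t$. Given $\gamma$, each arc is deleted with probability at most $2/h$.

Let $\deg_W(e_i)\ge2$, and consider a part containing some $j$ with $e_i\in b_j^*$. Either $(j,i)$ has a colour other than $\gamma$, or the arc leaving $j$ has label $i$. If this arc survives, its head is in the same part. Hence the part contains an index whose incidence with $i$ is not coloured $\gamma$, or the tail of a deleted arc with label $i$. The expected number of indices of these two kinds is at most
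$$\theta\deg_W(e_i)+\frac{\deg_W(e_i)}B\cdot\frac2h\le\theta\deg_W(e_i)+\frac Mh .\qquad\square$$

#### Proof of Lemma 2

*Proof.* For each nonempty $J\subseteq W$ with $|J|\le t$, give the configuration $(J,\bigcup_{j\in J}b_j^*)$ a weight $y_G$ equal to the probability that $J$ is a part in Lemma 1. Then (2) holds, and the total weight is at most $m$.

Let $w_i$ be the weight of the configurations with $e_i\in T_G$. We have $w_i\le\theta\deg_W(e_i)+M/h$ if $\deg_W(e_i)\ge2$, and $w_i\le1$ otherwise. For each $e_i\in\mathcal E^*$, give the configuration $(\emptyset,\{e_i\})$ the weight $\max\{0,\kappa+1-w_i\}$. Now (5) holds, and the configurations containing $e_i$ have total weight $\max\{w_i,\kappa+1\}$. This gives the first term of the bound.

Let $j\in A$, and let $e_i$ be a most expensive element of $b_j^*$. Every $G$ with $e_i\in T_G$ satisfies $d_j(T_G)\le C_j^*-c_i\le\theta C_j^*$. These configurations have weight at least $\kappa+1$, and those with $j\in J_G$ account for at most $1$. We can therefore choose $z_{j,G}$, supported on the others, so that (3) and (4) hold. This gives the second term. □

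### 3.3 Derandomization

The algorithm DC-ROUNDING applies the method of conditional expectations to the quantity $Z$ of (6). It examines the configurations one at a time, and opens or closes each according to which choice gives the smaller conditional expectation.

**Theorem 4.** *For fixed $M,B\ge2$ and $\epsilon>0$, and a suitable constant $h$,* DC-ROUNDING *is a deterministic polynomial algorithm for* MHSB$(M,B)$ *with ratio $K+\frac{1+2\ln^2K}K+\epsilon$.*

*Proof.* For $K=1$ the algorithm is already deterministic. Otherwise take $h\ge\max\{2,2M/\epsilon\}$. At any stage the configurations are open independently, with probabilities $o_G$ that equal $0$ or $1$ for those already examined. For a given $j$, list them as $G_1,G_2,\dots$ by nondecreasing $d_j(T_G)$. Then
$$\mathbf E[\pi_j]=\sum_kd_j(T_{G_k})\,o_{G_k}\prod_{k'<k}(1-o_{G_{k'}})+d_j(\emptyset)\prod_k(1-o_{G_k}).$$
So the conditional expectation of $Z$ is computable in polynomial time. Before each decision it is an average of the two possible values after it, so it never increases. The final value of $Z$ therefore obeys the bound proved for $\mathbf E[Z]$ in Theorem 3. The error from evaluating the logarithm and the exponentials to polynomially many bits is absorbed by the remaining $\epsilon/2$. □

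For $K\ge1$, the function $(1+2\ln^2K)/K$ is largest at $\ln K=1+1/\sqrt2$, where it is below $1.24$. In particular the ratio $K+5/4$ is achieved for all fixed $M,B\ge2$.

### 3.4 Iterated rounding

The main error in Theorem 3 is $Kp^2/2$. It arises because a set may see two red points but yields its saving only once. To prevent this, we buy one configuration at a time and solve CLP again without the sets already used. A single configuration could, however, use up all the sets that share an optimal element. We therefore restrict each round to a fresh random sample of the sets.

Assume that $M\ge1600$ and put
$$q=\frac1{\lceil\sqrt M\rceil},\qquad\sigma=qM,\qquad\kappa=\frac\sigma8-1,\qquad h=\big\lceil4\mathrm e^{\sqrt M/16}\big\rceil,$$
$$L=m+Mn,\qquad\beta_s=\Big(1-\frac qL\Big)^{L-s}.$$
Note that $39\le\sqrt M-1\le\sigma\le\sqrt M$. Each index $j$ is *waiting*, *served* or *settled*. At the start all are waiting and $T=\emptyset$. The algorithm I-ROUNDING proceeds as follows.

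```
For s = 1 to L Do
  Let A_s be the set of waiting indices
  Put each index that is not settled in W_s independently with probability q
  Solve CLP(W_s, A_s, κ, β_s)
  Draw at most one configuration, G having probability y_G / L
  If G is drawn Then
    Add T_G to T and declare every j in J_G settled
    Declare each j in A_s \ J_G served with probability z_{j,G} / y_G
  End If
End For
Complete T
```

The draw is well defined by (5).

**Theorem 5.** *For fixed $M,B\ge2$,* MHSB$(M,B)$ *has a randomized polynomial algorithm with expected ratio at most $K+M\mathrm e^{-\sqrt M/16}$.*

*Proof.* For $2\le M<1600$ we have $M\mathrm e^{-\sqrt M/16}>5/4$, so Theorem 4 suffices. For $M\ge1600$ we use I-ROUNDING.

Condition on the history before round $s$ and on $W_s$. By (2), each $j\in W_s$ is settled in this round with probability exactly $1/L$. By (3), each $j\in A_s$ becomes served with probability exactly $\kappa/L$. Averaging over $W_s$, an index that is not yet settled becomes settled with probability exactly $q/L$, whatever the history. Consequently, given the first $s$ rounds, an index served in round $s$ is still served at the end with probability $\beta_s$. Also, the probability $\omega_j$ that $j$ is waiting at the end is at most $(1-\kappa/L)^L\le\mathrm e^{-\kappa}$.

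In the completion, a settled index costs nothing. An index served by $G$ costs at most $d_j(T_G)$, and a waiting index costs at most $C_j^*$. If $V_s$ is the optimal value of the program of round $s$, the expected cost is thus at most
$$\frac1L\sum_s\mathbf E[V_s]+\sum_j\omega_jC_j^* . \tag{7}$$
By Lemma 2 and (1),
$$V_s\le\theta\sum_{j\in W_s}C_j^*+\beta_s\kappa\theta\sum_{j\in A_s}C_j^*+\sum_{e_i\in\mathcal E^*}c_i\Big(\xi_{i,s}+\frac Mh\Big),$$
where $\xi_{i,s}=\max\{0,\ \sigma/8-\theta\deg_{W_s}(e_i)\}$.

Now $\frac1L\sum_s\mathbf{Pr}[j\in W_s]$ is the probability that $j$ ends settled, and $\frac1L\sum_s\beta_s\kappa\,\mathbf{Pr}[j\in A_s]$ is the probability that it ends served. These add up to $1-\omega_j$. After substitution in (7), the coefficient of $C_j^*$ is $\theta(1-\omega_j)+\omega_j\le\theta+\mathrm e^{-\kappa}/2$. Let $D_i$ be the number of all indices $j$ with $e_i\in b_j^*$. The expected cost is then at most
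$$\sum_{e_i\in\mathcal E^*}c_i\Big(\theta D_i+\max_s\mathbf E[\xi_{i,s}]+\frac M2\mathrm e^{-\kappa}+\frac Mh\Big). \tag{8}$$

We claim that for all $e_i\in\mathcal E^*$ and all $s$,
$$\theta D_i+\mathbf E[\xi_{i,s}]\le K+\frac\sigma4\mathrm e^{-\sigma/16}. \tag{9}$$
If $D_i\le3M/4$, this follows from $\xi_{i,s}\le\sigma/8\le\theta M/4$.

Suppose that $D_i>3M/4$. Let $Y_s=\deg_{W_s}(e_i)$, and let $X_s$ be the number of indices with $e_i\in b_j^*$ that are settled in the first $s$ rounds. Given the history and $W_s$, the increment $X_s-X_{s-1}$ lies in $[0,Y_s]$ and has mean $Y_s/L$. By convexity,
$$\mathbf E\big[\mathrm e^{q(X_s-X_{s-1})}\mid\text{history},W_s\big]\le1+\frac{\mathrm e^{qY_s}-1}L .$$
Given the history, $Y_s$ is binomial with parameters $D_i-X_{s-1}\le M$ and $q$. Since $\mathrm e^q-1\le2q$ and $Mq^2\le1$,
$$\mathbf E[\mathrm e^{qY_s}\mid\text{history}]\le\exp\big(Mq(\mathrm e^q-1)\big)\le\mathrm e^2 .$$
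It follows that $\mathbf E[\mathrm e^{qX_L}]\le(1+7/L)^L\le\mathrm e^7$. Markov's inequality and $\sigma\ge39$ give
$$\mathbf{Pr}[X_L>M/4]\le\mathrm e^{7-\sigma/4}\le\mathrm e^{-\sigma/16}.$$
For a history with $X_{s-1}\le M/4$, the mean of $Y_s$ is at least $\sigma/2$. By Chernoff's bound, $Y_s<\sigma/4$ then has conditional probability at most $\mathrm e^{-\sigma/16}$. Altogether $\mathbf{Pr}[Y_s<\sigma/4]\le2\mathrm e^{-\sigma/16}$. As $\xi_{i,s}$ is at most $\sigma/8$ and vanishes when $Y_s\ge\sigma/4$, we obtain (9).

Finally $\mathrm e^{-\kappa}\le\mathrm e^{-\sigma/16}$. By (8) and (9), the ratio exceeds $K$ by at most
$$\Big(\frac M2+\frac\sigma4\Big)\mathrm e^{-\sigma/16}+\frac Mh\le M\mathrm e^{-\sqrt M/16}.\qquad\square$$

### 3.5 Integrality gap

The gap instance of [1] is a grid whose bundles are hyperplanes. We use lines instead, and combine many grids along a covering problem. Its sets are the translates of a random subset of a cyclic group, a classical source of inefficient coverings (see [2]).

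**Theorem 6.** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and $B\ge2$, the integrality gap of* LP *on* MHSB$(M,B)$ *lies between*
$$K+\frac{\ln M-7\ln\ln M-1}B\qquad\text{and}\qquad K+\frac{H_M}B .$$

*Proof.* The upper bound is Theorem 2. For the lower bound let
$$u=\lceil\ln M\rceil,\quad m=uM,\quad\lambda=\ln M-7\ln\ln M,\quad s=\lfloor(u-1)\lambda\rfloor\le\ln^2M.$$
We first find $D\subseteq\mathbb Z_m$ with $|D|=M$ such that no $s$ translates of $D$ cover $\mathbb Z_m$.

Put each residue in $D$ independently with probability $1/u$, and fix $X\subseteq\mathbb Z_m$ with $|X|=s$. A residue $j$ lies outside $X+D$ exactly when $j-X$ misses $D$. This has probability $(1-1/u)^s\ge\mathrm e^{-\lambda}$. One can greedily choose at least $m/s^2$ pairwise disjoint sets of the form $j-X$. Hence
$$\mathbf{Pr}[X+D=\mathbb Z_m]\le\exp(-m\mathrm e^{-\lambda}/s^2)\le\exp(-\ln^4M).$$
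There are at most $m^s\le\exp(2\ln^3M)$ choices of $X$. Moreover $\mathbf{Pr}[|D|=M]\ge1/(m+1)$, since $M$ is the most likely size. So $D$ exists when $M$ is large.

The instance is defined as follows.

- For each $v\in\mathbb Z_m$ there is a separate grid $\{1,\dots,B\}^{v+D}$, whose $M$ coordinates are indexed by $v+D$. The elements are the grid points, and they have unit cost.
- For each $j\in\mathbb Z_m$, the bundles of $S_j$ are the lines in direction $j$ in the $M$ grids that have a coordinate $j$.

Each bundle has $B$ elements and each set has $N=MB^{M-1}$ bundles. Each element appears in $M$ sets, in one bundle of each. Setting all variables to $1/N$ shows that $OPT_f\le mB^M/N=uB$.

In a grid, $k\ge1$ lines with distinct directions cover at least $k(B-1)+1$ points. It suffices to check this when their union is connected. Order them so that each line after the first meets an earlier one. On the union of the earlier lines, the coordinate along the new line is constant. So the new line meets that union in exactly one point.

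A solution contains one line for each $j$. The grids of these lines form a set $X$ with $X+D=\mathbb Z_m$, so $|X|\ge s+1>(u-1)\lambda$. We conclude that
$$\frac{OPT}{OPT_f}\ge\frac{(B-1)m+(u-1)\lambda}{uB}\ge K+\frac{\lambda-1}B .\qquad\square$$

## 4 About MINIMUM RAINBOW SUBGRAPH

In this problem we are given a simple graph with coloured edges and nonnegative vertex costs. We seek a cheapest set of vertices inducing an edge of every colour. The *colour degree* is the largest number of distinct colours at a vertex.

**Theorem 7.** *Fix $M\ge2$ and $\epsilon>0$. On graphs of colour degree at most $M$,* MINIMUM RAINBOW SUBGRAPH *admits the ratios of Theorems 4 and 5 with $K=M/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no polynomial algorithm with ratio $M/2-\epsilon$, even for unit costs.*

*Proof.* Taking vertices as elements, edges as bundles and colours as sets gives an instance of MHSB$(M,2)$.

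Conversely, for $B=2$ the reduction in the appendix produces an edge-coloured multigraph. Parallel edges occur only if two constraints receive the same pair of clones. Before the reduction, repeat every constraint $\Lambda=\lceil100M/\delta\rceil$ times, so that every variable gets at least $\Lambda$ clones. A constraint shares its first clone with $M-1$ others, and each of them shares its second clone with probability at most $1/\Lambda$. By Markov's inequality, with probability at least $0.99$ at most $\delta m$ constraints share both clones with another one.

Deleting all such constraints makes the graph simple. It does not increase the optimum, and in the above event it lowers it by at most $2\delta m$. The gap therefore still tends to $M/2$ as $\delta\to0$. □

The colour degree is at most the maximum degree $\Delta$. For fixed $\Delta\ge160$ and small $\epsilon$, the ratio of Theorem 4 is below $(\Delta+1)/2$. It thus improves on [8], and it allows arbitrary costs. The lower bound is claimed only for the colour degree.

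## 5 Concluding remarks

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold of MHSB$(M,B)$ is $(1-\frac1B)M+o(1)$ as $M\to\infty$, for every $B\ge2$. The logarithm that governs the case $B=1$ survives in the integrality gap of LP, but not in the threshold.

The additive term cannot always be zero, since MHSB$(2,2)$ has $K=1$ and is APX-hard [7]. We do not know whether $\rho(M,B)=K$ for all large $M$. It would also be useful to reach the ratio of Theorem 4 in a running time whose exponent does not depend on $M$ and $B$. Among our algorithms, only P-ROUNDING has such a running time.

## References

1. E. Angel, E. Bampis and L. Gourvès. On the minimum hitting set of bundles problem. *Theoretical Computer Science*, 410(45): 4534–4542, 2009.
2. B. Bollobás, S. Janson and O. Riordan. On covering by translates of a set. *Random Structures & Algorithms*, 38: 33–67, 2011.
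3. A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26(3): 857–869, 1997.
4. N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In: *Proceedings of STOC 2013*.
5. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3): 233–235, 1979.
6. M. Gottschau and M. Leichter. Minimum hitting set of interval bundles problem: computational complexity and approximability. *Algorithmica*, 84: 2222–2239, 2022.
7. F. Hüffner, C. Komusiewicz, R. Niedermeier and M. Rötzschke. The parameterized complexity of the rainbow subgraph problem. In: *Proceedings of WG 2014*, pp. 287–298.
8. J. Katrenič and I. Schiermeyer. Improved approximation bounds for the minimum rainbow subgraph problem. *Information Processing Letters*, 111(3): 110–114, 2011.
9. M. Koch, S. Matos Camacho and I. Schiermeyer. Algorithmic approaches for the minimum rainbow subgraph problem. *Electronic Notes in Discrete Mathematics*, 38: 765–770, 2011.
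10. B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. In: *Proceedings of SODA 2014*.
11. E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In: *Proceedings of ITCS 2024*.
12. E. Lee, O. Svensson and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.
13. P. Manurangsi. A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems. *Information Processing Letters*, 145: 24–29, 2019.
14. D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.
15. T. K. Sellis. Multiple-query optimization. *ACM Transactions on Database Systems*, 13(1): 23–52, 1988.
16. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In: *Proceedings of STOC 2001*, pp. 453–461.
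17. N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. In: *Proceedings of SODA 2000*.

## Appendix

### Proof of Theorem 1

*Proof.* Fix $\delta\in(0,\frac14)$ and take an instance from Theorem A with $k=B$. The alphabet size $R\ge M$ is a large constant chosen below.

If more than a fraction $\delta$ of the constraints have no satisfying tuple, the instance is negative and we reject it. Otherwise delete these constraints, and then delete the unused variables. A positive instance still has value at least $1-\delta$, and a negative one has value at most $\eta=2R^{-(B-1-\delta)}$.

Let $D_v$ be the number of constraints on the variable $v$. Replace every constraint by $M$ copies, and let $m$ be the resulting number of constraints. Create $D_v$ *clones* of each variable $v$, which makes $\nu=mB/M$ clones in all. Independently for each $v$, assign its $MD_v$ occurrences to its clones uniformly at random, subject to each clone receiving exactly $M$.

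The elements are the pairs (clone, letter), with unit cost. Suppose that constraint $j$ has received the clones $v'_1,\dots,v'_B$. Then $S_j$ has a bundle $\{(v'_1,a_1),\dots,(v'_B,a_B)\}$ for each satisfying tuple $(a_1,\dots,a_B)$. This is an instance of MHSB$(M,B)$.

*Positive instances.* Give each clone the letter of its variable in a best assignment, and add one bundle for each violated constraint. This shows that
$$OPT\le\nu+\delta mB=\frac{mB}M(1+\delta M). \tag{10}$$

*Negative instances.* Let $s=\lfloor(B-1-2\delta)m\rfloor$. There are $\nu R\ge s$ elements, so if $OPT\le s$ then some solution has exactly $s$ elements. We first bound the probability of this in the *independent model*, where each occurrence of $v$ picks a clone of $v$ uniformly and independently.

Fix a set $X$ of $s$ elements. Let $\mu_v(a)$ be the fraction of the clones $v'$ of $v$ with $(v',a)\in X$, and let $\ell_v=\sum_a\mu_v(a)$. Then $\sum_vD_v\ell_v=s$. If some $\ell_v$ is zero, $X$ is not a solution. Otherwise consider the random assignment that gives each $v$, independently, the letter $a$ with probability $\mu_v(a)/\ell_v$. Let $P_j$ be the probability that it satisfies constraint $j$. The average of the $P_j$ is at most $\eta$.

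If constraint $j$ is on $v_1,\dots,v_B$, a union bound over its satisfying tuples gives
$$\mathbf{Pr}[X\text{ hits }S_j]\le\sum_{(a_1,\dots,a_B)}\ \prod_{k=1}^B\mu_{v_k}(a_k)=P_j\prod_{k=1}^B\ell_{v_k}.$$
These events are independent for different $j$. We apply the inequality of arithmetic and geometric means to the $m$ numbers $P_j$, and to the $mB$ factors $\ell_v$:
$$\mathbf{Pr}[X\text{ is a solution}]\le\prod_jP_j\prod_v\ell_v^{MD_v}\le\eta^m\Big(\frac{Ms}{mB}\Big)^{mB}\le\eta^mM^{mB}.$$
The number of sets $X$ is $\binom{\nu R}s\le R^s\nu^s/s!\le R^s\mathrm e^{mB}$.

Our distribution is the independent model conditioned on each clone receiving $M$ occurrences. By $k!\ge(k/\mathrm e)^k$ and $M!\le M^M$, this condition has probability
$$\prod_v\frac{(MD_v)!}{(M!)^{D_v}D_v^{MD_v}}\ge\prod_v\mathrm e^{-MD_v}=\mathrm e^{-mB}.$$
For the instance actually constructed, we therefore have
$$\mathbf{Pr}[OPT\le s]\le\mathrm e^{2mB}R^s\eta^mM^{mB}\le\big(2(\mathrm e^2M)^BR^{-\delta}\big)^m .$$
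This is at most $1/4$ once $R$ is large in terms of $M$, $B$ and $\delta$. So, with probability at least $3/4$,
$$OPT>(B-1-2\delta)m. \tag{11}$$

The quotient of the bounds (11) and (10) is $\frac{M(B-1-2\delta)}{B(1+\delta M)}$, which exceeds $K-\epsilon/2$ for small $\delta$. By Markov's inequality, the best of a constant number of runs of an algorithm with expected ratio $K-\epsilon$ has ratio at most $K-\epsilon/2$ with probability at least $3/4$. Such an algorithm would distinguish the two cases of Theorem A with bounded error, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### Proof of Proposition 1

*Proof.* Take the vertices of a complete graph on $M+1$ vertices as elements of cost $1$, and fix $\delta\in(0,1)$. For each edge $uv$ create a new element $f_{uv}$ of cost $2-\delta$, and a set with the two bundles $\{u,v\}$ and $\{f_{uv}\}$. Each element appears in at most $M$ sets, and the vertices form a solution of cost $M+1$.

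GREEDY 1 selects every $f_{uv}$. So does GREEDY 2: as long as no vertex has been selected, a bundle $\{u,v\}$ costs $2$ and hits at most one new set. Both algorithms pay $(2-\delta)\binom{M+1}2$. Their ratio is thus at least $(1-\delta/2)M$, and $\delta$ is arbitrary. □
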